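\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Way Hyper-Sphere Quantization: Upload and Download\\ Compression Costs Multiply in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient compression lets a device join federated learning by uploading only $O(\log d)$ bits, where $d$ is the model size. The device must also learn something about the current model, and existing lower bounds for general protocols treat this download as free. We determine the minimax error when both directions are limited. Suppose that device $i$ uploads $u_i\le d$ bits and downloads $b_i\le d$ bits over its lifetime. For well-conditioned strongly convex losses that are polynomials of a fixed degree $k\ge2$, the minimax error is $\Theta(\min\{1,d^k/\sum_i u_ib_i^{k-1}\})$. Hyper-sphere quantization in both directions attains this rate. No protocol improves on it, even with arbitrary interaction, device memory and local computation. For least squares, the number of devices needed is therefore proportional to the \emph{product} of the two compression ratios, and compressing both directions by a factor $K$ multiplies the total communication by $K$. For ridge regression with $n$ samples per device, the download needed to keep the optimal rate is $\Theta(n)$ bits, whatever the model size.
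\end{abstract}

\section{Introduction}

Federated learning solves $\min_x F(x)$ over models $x\in\R^d$, where $F=\E f$ is the mean of the losses held by a population of user devices. The standard method is stochastic gradient descent (SGD). A coordinator sends the current model to a device, receives a gradient estimate $g$, and sets
\[
x\leftarrow x-\eta g .
\]
Devices have little bandwidth, and a typical device takes part only once or a few times.

\citet{hsq} proposed \textit{hyper-sphere quantization} (HSQ) for this setting. HSQ replaces a gradient by the index of a codeword. It can lower the upload to $O(\log d)$ bits, at the price of a factor $d$ in the variance bound. They argued that a small cost per device widens participation, and that the extra variance can be averaged away over many devices. For the uplink alone this exchange is essentially even: shortening messages by a factor $K$ calls for $K$ times as many devices, so the total upload stays the same.

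Their analysis assumes an uncompressed downlink. They also report experiments in which the coordinator compresses its model updates. However, an update is useful only to a device that already holds the previous model. A newly sampled device does not, so its cost of participation is still dominated by a download of order $d$ bits. This leaves two questions. \textit{Can the entire communication of a device be made as small as $O(\log d)$ bits? How many more devices does the best possible protocol then need?}

We answer both questions, up to constant factors, for polynomial losses of any fixed degree $k$. With $u$ bits up and $b$ bits down per device, the number of devices that is necessary and sufficient for error $\varepsilon$ is
\begin{equation}\label{eq:law}
N=\Theta\left(\frac1\varepsilon\cdot\frac du\cdot\Big(\frac db\Big)^{k-1}\right).
\end{equation}
The factor $d/u$ is the known price of a short upload. The factor $(d/b)^{k-1}$ is the price of a short download. Table~\ref{tab:cost} shows the case of least squares, $k=2$.

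\begin{table}[h]
\centering
\caption{Cost of error $\varepsilon$ for quadratic losses. Each entry is to be multiplied by $1/\varepsilon$, and constant factors are omitted. The last two rows are tight.}
\label{tab:cost}
\begin{tabular}{lcccc}
\toprule
Bits per device $(u,b)$ & $(d,d)$ & $(\log d,d)$ & $(\sqrt d,\sqrt d)$ & $(\log d,\log d)$\\
\midrule
Devices, uplink lower bound & $1$ & $d/\log d$ & $\sqrt d$ & $d/\log d$\\
Devices, this paper & $1$ & $d/\log d$ & $d$ & $d^2/\log^2 d$\\
Total bits $N(u+b)$ & $d$ & $d^2/\log d$ & $d^{3/2}$ & $d^2/\log d$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions} The main contribution is the lower bound in \eqref{eq:law}. It holds for every protocol, and to our knowledge it is the first to show that the two compression costs must multiply. We also give a two-way version of HSQ that matches it, even when the budgets differ between devices. The minimax error thus depends on the budgets only through $\sum_iu_ib_i^{k-1}$. Finally, for ridge regression we show that the cost of a short download is governed by the size of the local data set rather than by the size of the model.

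\noindent\textbf{Notations} $\Ball$ is the closed Euclidean unit ball of $\R^d$, and $e_l$ is a standard basis vector. Matrices are bold. We view a tensor $T$ as a multilinear form, and a dot marks an argument left free. Its operator norm $\norm T$ is its largest value on unit vectors, and $\norm T_F$ is the Euclidean norm of its entries. Constants $c_k,C_k,d_k$ are positive and depend only on $k$.

\section{Related Work}

\noindent\textbf{Compression of the Uplink} QSGD \citep{qsgd}, HSQ \citep{hsq} and RATQ \citep{ratq} trade upload bits for variance. A slowdown of order $d/u$ is unavoidable, both for quantized gradient oracles \citep{ratq,acmt} and for general mean estimation protocols \citep{zdjw,bgmnw,bho}. \citet{salgia} study the trade-off between accuracy, upload and privacy. None of these bounds charges for the downlink.

\noindent\textbf{Compression of Both Directions} The product of the two variance factors appears in the analysis of Artemis \citep{artemis}. Later methods weaken this dependence by letting devices keep track of the model \citep{mcm,ef21p} or download an anchor in advance \citep{docofl}. Over its lifetime, a device then downloads at least about $d$ bits. \citet{adfs} obtain sublinear communication for linear models under norm constraints.

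The closest lower bounds restrict the protocol. \citet{huang} consider worst-case compressors, and \citet{tyurin} shows that the downlink limits the scalability of zero-respecting methods with random sparsification. Such results leave open that a better code avoids the cost. \citet{df} prove exponential lower bounds for convex optimization by non-interactive protocols, which corresponds to having no download at all.

\noindent\textbf{Communication Complexity of Estimation} Our proof uses several known ideas. Bounding the Fisher information of a transcript through Gaussian conditional means is due to \citet{bho}. Moment inequalities have been used to show that a short message cannot align with a hidden vector, for example by \citet{gkkrw}. Placing the signal only in the correlation between two parties follows \citet{hlps}. \citet{dh} prove communication lower bounds for tensor models with free broadcast, where the difficulty is that nobody knows the signal directions. In our instance the coordinator knows all but one of them and cannot afford to tell the devices.

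\section{Two-Way Hyper-Sphere Quantization}

\subsection{Communication Model}

Devices $1,\dots,N$ hold independent losses $f_1,\dots,f_N$ from an unknown distribution $P$, and $F=\E_{f\sim P}f$. All parties have free shared randomness and may also use private randomness.

The coordinator has one \textit{conversation} with each device. A conversation is a string of bits. Its current prefix and the shared randomness determine who speaks next and whether it has ended. Conversation $i$ contains at most $u_i$ bits from the device and at most $b_i$ bits from the coordinator. A device's bits may depend arbitrarily on its loss and on its own conversation so far. The coordinator's bits, and its choice of which conversation to continue, may depend on all conversations. Finally the coordinator outputs $\hat x\in\Ball$.

A device may therefore be contacted many times and remember everything. It has no side channel: information conveyed by timing or by other devices would have to be counted as download.

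\subsection{The Algorithm}

As in HSQ, a vector is encoded by a codeword on a sphere and a scalar. Let $\mu_d=\E|\ip c{e_1}|$ for a uniformly random unit vector $c\in\R^d$.

\textbf{Direction} Let $1\le b\le d$ and $x\in\Ball$. Take the first $b$ columns $c_1,\dots,c_b$ of a shared Haar orthogonal matrix. The sender draws conditionally independent signs $s_j$ with mean $\norm x\operatorname{sign}\ip{c_j}x$ and transmits them. The receiver forms
\[
Q_b(x)=\frac1{b\mu_d}\sum_{j=1}^bs_jc_j .
\]
This is a variant of the hemisphere scheme of \citet{djw} and of DRIVE \citep{drive}.

\textbf{Pseudo-norm} Let $2\le u\le d$ and $v\in\R^d$, and let $\Lambda>0$ be a public scale. Draw a shared $r>0$ with density $h(r)=\Lambda/(\Lambda+r)^2$. One bit reports whether $r<\norm v$. If so, $u-1$ more bits encode the direction. The receiver forms
\[
Q_{u,\Lambda}(v)=\mathbf 1\{r<\norm v\}\;Q_{u-1}(v/\norm v)/h(r).
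\]

Algorithm~\ref{alg} combines the two, using fresh randomness in every call. It sends $k-1$ independent copies of the model, so that a polynomial gradient can be estimated without bias. This is the multiple sampling idea of \citet{zipml}. The step sizes and averaging adapt those of \citet{lsb} to unequal variances.

\begin{algorithm}[h]
\caption{Two-Way HSQ for losses of degree $k$}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} budgets $2\le u_i\le d$ and $b_i\ge k-1$
\STATE Set $\bar b_i=\min\{b_i,d\}$, $\Lambda_i=3e\,(\pi(k-1)d/\bar b_i)^{(k-1)/2}$ and $G_i^2=9\Lambda_i^2d/u_i$
\STATE Set $A_i=\sum_{j\le i}G_j^{-2}$, $A_0=0$ and $x^{(1)}=0$
\FOR{$i=1,\dots,N$}
\STATE Send device $i$ independent copies $\tilde x_1,\dots,\tilde x_{k-1}$ of $Q_{b'}(x^{(i)})$, where $b'=\lfloor\bar b_i/(k-1)\rfloor$
\STATE The device computes $v=\sum_{j=1}^k\nabla^jf_i(0)(\tilde x_1,\dots,\tilde x_{j-1},\cdot)/(j-1)!$ and returns $g_i=Q_{u_i,\Lambda_i}(v)$
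\STATE Let $x^{(i+1)}$ be the projection of $x^{(i)}-\eta_ig_i$ onto $\Ball$, where $\eta_i=1-A_{i-1}^2/A_i^2$
\ENDFOR
\STATE \textbf{Output:} $\hat x=\sum_i(A_i^2-A_{i-1}^2)\,x^{(i)}/A_N^2$
\end{algorithmic}
\end{algorithm}

\subsection{Typical Configurations}

The results of Section~\ref{sec:analysis} give the following picture.

\textbf{Logarithmic Budgets} With $O(\log d)$ bits in each direction, training still converges. It needs $\Theta(d^k/(\varepsilon\log^kd))$ devices when both budgets are of order $\log d$.

\textbf{Short Upload Only} With $b=d$ and $u=\log d$, the total upload is $\Theta(d/\varepsilon)$. The total download is $\Theta(d^2/(\varepsilon\log d))$. Giving each device a shorter download does not reduce this total by more than a constant factor.

\textbf{Linear Budgets} With $u=b=d$, it is enough to use $\Theta(1/\varepsilon)$ devices and $\Theta(d/\varepsilon)$ bits in total. This total is optimal.

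So a small cost per device is achievable, but it is paid for in total communication. A device with budgets $(2u,2b)$ is worth $2^k$ devices with budgets $(u,b)$ in the formula for the error.

\section{Convergence Analysis}\label{sec:analysis}

We first define the error and the loss classes. All proofs are in the supplementary material below.

\begin{definition}[Minimax error]
For a class $\mathcal F$ of losses and given budgets, $\mathcal E(\mathcal F)$ is the infimum over protocols of $\sup_P\E[F(\hat x)-\min_\Ball F]$, where $P$ ranges over distributions on $\mathcal F$.
\end{definition}

\begin{assumption}[Polynomial losses]\label{a:poly}
$\mathcal F_k$ consists of the polynomials $f$ on $\R^d$ of degree at most $k$ such that $\norm{\nabla^jf(0)}\le3$ for $1\le j\le k$, and $\nabla^2f\succeq\boldsymbol I$ on $\Ball$.
\end{assumption}

\begin{assumption}[Ridge regression]
$\mathcal R_n$ consists of the losses $f(x)=\frac12\norm x^2+\frac12\norm{\mB x-z}^2$ with $\mB\in\R^{n\times d}$, $\norm\mB\le1$ and $\norm z\le1$.
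\end{assumption}

\textit{Remark:} These classes are benign. Every individual loss is smooth and strongly convex, with bounded gradients on $\Ball$. The lower bounds therefore also apply to any larger convex or non-convex class.

Throughout, we write
\[
W=\sum_{i=1}^Nu_i\min\{b_i,d\}^{k-1}.
\]

\subsection{Analysis for Two-Way HSQ}

\begin{lemma}[Unbiasedness and variance]\label{l:quant}
For $x\in\Ball$, we have $\E Q_b(x)=x$, and $\norm{Q_b(x)}^2\le\pi d/(2b)$ always. If $v$ is random with $\E\norm v^3\le\Lambda^3$, then $\E[Q_{u,\Lambda}(v)\mid v]=v$ and $\E\norm{Q_{u,\Lambda}(v)}^2\le9\Lambda^2d/u$.
\end{lemma}

\begin{lemma}[Unequal variances]\label{l:sgd}
Let $F$ be $1$-strongly convex on $\Ball$. Suppose that, given the past, $g_i$ has mean $\nabla F(x^{(i)})$ and second moment at most $G_i^2$. Then the steps and averaging of Algorithm~\ref{alg} give $\E F(\hat x)-\min_\Ball F\le2/\sum_iG_i^{-2}$.
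\end{lemma}

\begin{theorem}[Upper bound]\label{t:up}
Let $2\le k\le d$, $2\le u_i\le d$ and $b_i\ge k-1$. Then $\mathcal E(\mathcal F_k)\le C_k\min\{1,d^k/W\}$.
\end{theorem}

\subsection{Analysis for Arbitrary Protocols}\label{sec:lower}

Split the model as $x=(y,x_1,\dots,x_{k-1})$, with $y\in\R^D$, $x_j\in\R^n$ and $n\le D$. The hard instance has two kinds of devices. Those of the first kind pull each $x_j$ toward a hidden direction $\omega_j$. Those of the second kind hold a noisy tensor whose mean is proportional to $\theta\otimes\omega_1\otimes\dots\otimes\omega_{k-1}$. The optimal $y$ then points along $\theta$. To report on $\theta$ efficiently, a device of the second kind needs to know the $\omega_j$.

Simply adding this signal to Gaussian noise would let the tensor itself leak the $\omega_j$, which is hard to control. We instead use a distribution under which the tensor alone is exactly pure noise, even for a device that knows $\theta$.

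Let $\theta$ be uniform on the unit sphere of $\R^D$. Independently, let $w=(w_1,\dots,w_{k-1})$ be uniform on $(\{\pm1\}^n)^{k-1}$, and put $\omega_j=w_j/\sqrt n$. Let $\gamma$ be the standard Gaussian measure on tensors $T\in\R^{D\times n\times\dots\times n}$ of order $k$. Fix $\rho\in(0,1]$, and set $m(t)=\frac12\tanh t$. Define
\begin{equation}\label{eq:density}
p_{\theta,w}(T)=\prod_{l=1}^n\big(1+w_{1,l}\,m(\rho a_l)\big),
\qquad a_l=T(\theta,e_l,\omega_2,\dots,\omega_{k-1}).
\end{equation}
Under $\gamma$ the $a_l$ are independent standard normals, and $m$ is odd. So $p_{\theta,w}$ is a probability density with respect to $\gamma$. Its average over $w_1$ is identically $1$. To get bounded losses, we put
\[
\bar T=\frac{T}{4k\sqrt D}\;\mathbf 1\{\norm T\le4k\sqrt D\},\qquad\text{so that }\norm{\bar T}\le1 .
\]

\begin{lemma}[Signal]\label{l:signal}
Let $D\ge2$. Under $p_{\theta,w}$ we have $\E\bar T=\kappa\,\theta\otimes\omega_1\otimes\dots\otimes\omega_{k-1}$. The number $\kappa$ does not depend on $(\theta,w)$, and
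\[
\frac{\rho}{120k}\sqrt{\frac nD}\le\kappa\le1 .
\]
\end{lemma}

The next lemma is the core of the paper. It gives $w$ to the coordinator for free.

\begin{lemma}[Product bound]\label{l:product}
Let $D\ge2$ and $u_i,b_i\ge1$. Suppose that the coordinator knows $w$, and that given $(\theta,w)$ the devices hold independent tensors with density $p_{\theta,w}$. Then every unit vector $\hat\theta$ that the coordinator can output satisfies
\[
\E\ip{\hat\theta}\theta^2\le\frac2D+\frac{6\cdot4^{k-1}\rho^2}{D^2n^{k-2}}\sum_iu_i\min\{b_i,n\}^{k-1}.
\]
\end{lemma}

The two budgets enter through different mechanisms. The upload limits the Frobenius norm of what the coordinator learns about the tensor. The download limits how well that knowledge can be aligned with the $k-1$ hidden directions, and each direction contributes a factor $b$.

\begin{theorem}[Lower bound]\label{t:low}
Let $k\ge2$ and $d\ge d_k$. For all budgets $u_i,b_i\ge1$,
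\[
\mathcal E(\mathcal F_k)\ge c_k\min\{1,d^k/W\}.
\]
\end{theorem}

\begin{corollary}[Devices and total communication]\label{c:main}
Let $d\ge d_k$ and $\varepsilon<c_k$. With equal budgets $2\le u\le d$ and $k-1\le b\le d$, the least $N$ for which $\mathcal E(\mathcal F_k)\le\varepsilon$ is given by \eqref{eq:law}. Moreover, if all budgets lie between $1$ and $d/K$, where $K\ge1$, then error $\varepsilon$ requires
\[
\min\Big\{\sum_iu_i,\ \sum_ib_i\Big\}\ge c_k\,K^{k-1}d/\varepsilon .
\]
\end{corollary}

\subsection{Analysis for Devices with Few Samples}

For $k=2$, the hard instance above corresponds to devices that hold about $d$ samples each. Smaller local data sets need smaller downloads. Let
\[
V=\sum_{i=1}^Nu_i\min\{1,b_i/n\}.
\]

\begin{theorem}[Ridge regression]\label{t:ridge}
Let $d\ge200$, $1\le n\le d/2$, $2\le u_i\le d$ and $b_i\ge1$. For an absolute constant $c>0$,
\[
c\min\Big\{\frac nd,\frac dV\Big\}\le\mathcal E(\mathcal R_n)\le1300\,\frac dV .
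\]
\end{theorem}

The bounds match once $V\ge d^2/n$. In that range, a download of order $n$ bits is necessary and sufficient to keep the rate $d/\sum_iu_i$ of a free downlink. For devices with one sample, a one-bit download is enough.

\section{Conclusions}

For polynomial losses, the minimax error of federated learning with bounded lifetime communication is determined by $\sum_iu_ib_i^{k-1}$, and two-way HSQ attains it. Logarithmic communication per device is possible, but the costs of the two directions multiply and the total communication grows.

Our constants depend on the degree, and we treat only well-conditioned problems. We do not claim tightness for uploads longer than $d$ bits, or in Theorem~\ref{t:ridge} for errors above $n/d$. These cases and the dependence on the condition number are left open.

\appendix
\section*{Supplementary Material}

\section{Proofs for Two-Way HSQ}

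\begin{proof}[Proof of Lemma~\ref{l:quant}]
Each $c_j$ is uniform on the sphere, so rotation invariance gives $\E s_jc_j=\mu_dx$. For a standard Gaussian $g\in\R^d$ we have $\mu_d=\E|g_1|/\E\norm g\ge\sqrt{2/(\pi d)}$. The $c_j$ are orthonormal, so $\norm{Q_b(x)}^2=1/(b\mu_d^2)\le\pi d/(2b)$.

Next, $\E[Q_{u,\Lambda}(v)\mid v]=\int_0^{\norm v}(v/\norm v)\,dr=v$. Since $2(u-1)\ge u$, Minkowski's inequality gives
\[
\E\norm{Q_{u,\Lambda}(v)}^2\le\frac{\pi d}u\,\E\int_0^{\norm v}\frac{dr}{h(r)}
\le\frac{\pi d}u\cdot\frac{\E(\Lambda+\norm v)^3}{3\Lambda}\le\frac{8\pi}3\cdot\frac{\Lambda^2d}u .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sgd}]
Let $x^\star$ minimize $F$ on $\Ball$. Put $r_i=\E\norm{x^{(i)}-x^\star}^2$ and $\Delta_i=\E F(x^{(i)})-F(x^\star)$. Projection is nonexpansive, so strong convexity gives
\[
r_{i+1}\le(1-\eta_i)r_i-2\eta_i\Delta_i+\eta_i^2G_i^2 .
\]
Multiply by $A_i^2$. We have $A_i^2(1-\eta_i)=A_{i-1}^2$ and $A_i\eta_i\le2(A_i-A_{i-1})=2G_i^{-2}$. Summing over $i$, the terms in $r_i$ telescope, and
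\[
2\sum_i(A_i^2-A_{i-1}^2)\Delta_i\le4A_N .
\]
Divide by $2A_N^2$ and use the convexity of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
The copies $\tilde x_j$ are independent with mean $x^{(i)}$. By multilinearity and Taylor's formula, $\E[v\mid x^{(i)},f_i]=\nabla f_i(x^{(i)})$.

Since $b'\ge\bar b_i/(2(k-1))$, each copy has norm at most $R=(\pi(k-1)d/\bar b_i)^{1/2}$, and $R\ge1$. Hence
\[
\norm v\le3\sum_{j=1}^k\frac{R^{j-1}}{(j-1)!}\le3eR^{k-1}=\Lambda_i .
\]
The loss $f_i$ is independent of the past. Lemmas~\ref{l:quant} and~\ref{l:sgd} therefore bound the error by $162e^2(\pi(k-1))^{k-1}d^k/W$. Alternatively, the output $\hat x=0$ has error at most $\norm{\nabla F(0)}\le3$.
\end{proof}

\section{Proofs for Arbitrary Protocols}

We use three standard facts.

\textbf{(F1)} If $Z$ is a standard Gaussian vector and $A$ is an event of probability $q>0$, then $M=\E[Z\mid A]$ satisfies $\norm M^2\le2\ln(1/q)$. Indeed, Jensen's inequality gives
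\[
e^{\norm M^2}\le\E[e^{\ip MZ}\mid A]\le e^{\norm M^2/2}/q .
\]

\textbf{(F2)} Let $\xi_l$ be independent and centered with $|\xi_l|\le1$, let $v_l$ be vectors in a Euclidean space, and let $p\ge1$. Then
\[
\E\Big\lVert\sum_l\xi_lv_l\Big\rVert^{2p}\le\Big(2p\sum_l\norm{v_l}^2\Big)^p .
\]
By convexity, replacing each $\xi_l$ by a uniform sign can only increase the left side. For signs, apply Khintchine's inequality, with constant $\sqrt{2p}$, to each coordinate, and then Minkowski's inequality in $L^p$.

\textbf{(F3)} (Sudakov--Fernique.) If centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(X'_s-X'_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup X'$.

We also record the joint law of $(w,T)$ for a fixed $\theta$. It can be read off from \eqref{eq:density}.

\textbf{(J)} The tensor $T$ has law $\gamma$, and $w_2,\dots,w_{k-1}$ are uniform and independent of $T$. Given all of these, the signs $w_{1,l}$ are independent with means $m(\rho a_l)$.

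\begin{proof}[Proof of Lemma~\ref{l:signal}]
The law of $\bar T$ is invariant under orthogonal maps of the first index that fix $\theta$. It is also invariant under signed permutations of the index of block $j$ that fix $w_j$. For $j=1$ this holds because the density equals $\prod_l(1+m(\rho w_{1,l}a_l))$.

The only vectors fixed by these groups are the multiples of $\theta$ and of $w_j$, respectively. So $\E\bar T$ has the stated form. The full groups act transitively on the values of $(\theta,w)$, so $\kappa$ is constant. Clearly $\kappa\le1$.

Compare the process $T(z_1,\dots,z_k)$ on unit vectors with $\sum_j\ip{g_j}{z_j}$, where the $g_j$ are independent standard Gaussian vectors. For $r_j\in[-1,1]$, induction gives $1-\prod_jr_j\le\sum_j(1-r_j)$. So (F3) applies, and $\E_\gamma\norm T\le k\sqrt D$. By Markov's inequality, the event $G=\{\norm T\le4k\sqrt D\}$ has $\gamma(G)\ge3/4$.

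Now average $\kappa=\E\bar T(\theta,\omega_1,\dots,\omega_{k-1})$ over $w$. By (J),
\[
\kappa=\frac1{4k\sqrt{Dn}}\sum_{l=1}^n\E\big[\mathbf 1_G\,a_l\,m(\rho a_l)\big],
\]
where $T\sim\gamma$ and each $a_l$ is standard normal. The integrand is nonnegative. On $G\cap\{|a_l|\ge1/2\}$ it is at least $\frac\rho4\tanh\frac12>0.11\rho$, by concavity of $\tanh$ on $[0,\infty)$. This event has probability at least $0.61-0.25>1/3$. Each expectation is therefore at least $\rho/30$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:product}]
It suffices to prove the bound for each value of the shared and private randomness. So assume that the protocol is deterministic. We may also assume that the coordinator completes every conversation.

For a complete conversation $\tau$ with device $i$, let $A_\tau$ be the set of tensors for which the device would send its bits in $\tau$, when given the coordinator's bits in $\tau$. This set does not depend on $\theta$ or $w$. We use two counting facts.
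\begin{itemize}
\item[(C1)] Each tensor lies in $A_\tau$ for at most $2^{b_i}$ conversations $\tau$. Given the tensor, only the coordinator's bits can vary.
\item[(C2)] Fix $w$ and the tensors $T_{-i}$ of the other devices. The coordinator's next bit to device $i$ is then a function of conversation $i$ so far. So at most $2^{u_i}$ conversations can occur, and such a $\tau$ occurs exactly when $T_i\in A_\tau$.
\end{itemize}

\textit{Step 1: the score splits over devices.} Fix $w$. Each transcript $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ that can occur does so exactly on the rectangle $\prod_iA_{\tau_i}$, and these rectangles partition the space of inputs. The probability of the transcript is
\[
P(\boldsymbol\tau\mid\theta,w)=\prod_i\int_{A_{\tau_i}}p_{\theta,w}\,d\gamma .
\]
The density is positive and bounded, and its gradient in $\theta$ is bounded by a multiple of $\norm T_F$. So we may differentiate under the integral, and discard transcripts of probability zero.

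Write $\nabla$ for the gradient along the unit sphere. Decompose $T=\theta\otimes H+T^\perp$, where $H=T(\theta,\cdot,\dots,\cdot)$. Then
\[
s(T):=\nabla\ln p_{\theta,w}(T)=\rho\,T^\perp(\cdot,\xi,\omega_2,\dots,\omega_{k-1}),
\qquad
\xi_l=\frac{w_{1,l}\,m'(\rho a_l)}{1+w_{1,l}\,m(\rho a_l)} .
\]
Since $|m|\le1/2$ and $|m'|\le1/2$, we have $|\xi_l|\le1$.

The density depends on $T$ only through $H$. So for fixed $\theta$, the part $T^\perp$ is a standard Gaussian on its subspace, independent of $(H,w)$. In particular $s(T)$ has mean zero given $(\theta,w)$. The score of the transcript is
\[
S:=\nabla\ln P(\boldsymbol\tau\mid\theta,w)=\sum_iS_i,\qquad S_i=\E_{\theta,w}[s(T)\mid T\in A_{\tau_i}].
\]
Given $(\theta,w,\boldsymbol\tau)$, the tensors remain independent, because we condition on a rectangle. Hence $\E\ip{S_i}{S_j}=\E\ip{s(T_i)}{s(T_j)}=0$ for $i\ne j$, and
\begin{equation}\label{eq:sum}
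I:=\E\norm S^2=\sum_i\E\norm{S_i}^2 .
\end{equation}

\textit{Step 2: separating the two budgets.} Fix $\theta$ and a device $i$. Write $u,b,T$ for $u_i,b_i,T_i$. All expectations in Steps 2--4 include the average over $w$. Define
\[
q_\tau(H)=\Pr(T\in A_\tau\mid H),\qquad M_\tau(H)=\E[T^\perp\mid H,\ T\in A_\tau].
\]
These do not depend on $w$. When $M_\tau\neq0$, put
\[
Y_\tau=\norm{M_\tau(\cdot,\xi,\omega_2,\dots,\omega_{k-1})}^2\big/\norm{M_\tau}_F^2 ,
\]
and otherwise put $Y_\tau=0$.

By (C2), $S_i=\E[s(T)\mid w,T_{-i},\tau_i]$. The vector $\xi$ is a function of $(H,w)$, and $T^\perp$ is independent of $(H,w,T_{-i})$. Therefore
\[
\E[s(T)\mid H,w,T_{-i},\tau_i]=\rho\,M_{\tau_i}(\cdot,\xi,\omega_2,\dots,\omega_{k-1}).
\]
The inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{eq:split}
\E\norm{S_i}^2\le\rho^2\,\E\big[\norm{M_{\tau_i}}_F^2Y_{\tau_i}\big]
\le\rho^2\big(\E\norm{M_{\tau_i}}_F^4\big)^{1/2}\big(\E Y_{\tau_i}^2\big)^{1/2}.
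\end{equation}

\textit{Step 3: the upload bounds the first factor.} Condition on $(H,w,T_{-i})$. By (C2), $\tau_i$ takes at most $2^u$ values, and each possible value $\tau$ has probability $q_\tau(H)$. So for all $t\ge0$,
\[
\Pr\big(\ln(1/q_{\tau_i})>u\ln2+t\big)\le e^{-t}.
\]
An exponential variable of mean $1$ has second moment $2$. Thus $\ln(1/q_{\tau_i})$ has $L^2$ norm at most $u\ln2+\sqrt2$. By (F1),
\begin{equation}\label{eq:upl}
\big(\E\norm{M_{\tau_i}}_F^4\big)^{1/2}\le2(u\ln2+\sqrt2)\le4.22\,u .
\end{equation}

\textit{Step 4: the download bounds the second factor.} By (J), given $(H,w_2,\dots,w_{k-1})$, the $\xi_l$ are independent. They are also centered, since
\[
\sum_{\sigma=\pm1}\frac{1+\sigma m}2\cdot\frac{\sigma m'}{1+\sigma m}=0 .
\]
Moreover, $w_2,\dots,w_{k-1}$ are independent and uniform given $H$.

For a fixed $\tau$, the tensor $M_\tau$ is determined by $H$. Apply (F2) first to $\xi$, which gives a factor $(2p)^p$. Then apply it to $\omega_2,\dots,\omega_{k-1}$ in turn, each of which gives a factor $(2p/n)^p$. We obtain
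\[
\E[Y_\tau^p\mid H]\le\big((2p)^{k-1}n^{2-k}\big)^p .
\]
The actual conversation $\tau_i$ depends on $w$. However, $\tau_i=\tau$ implies $T\in A_\tau$, so $\Pr(\tau_i=\tau\mid H,w)\le q_\tau(H)$. By (C1), $\sum_\tau q_\tau(H)\le2^b$. Hence
\[
\E Y_{\tau_i}^p\le\E\sum_\tau q_\tau(H)\,\E[Y_\tau^p\mid H]\le2^b\big((2p)^{k-1}n^{2-k}\big)^p .
\]
Take $p=2b\ge2$. Then $(\E Y_{\tau_i}^2)^{1/2}\le(\E Y_{\tau_i}^p)^{1/p}\le\sqrt2\,(4b)^{k-1}n^{2-k}$. We also always have $Y_\tau\le\norm\xi^2\le n$, so $b$ may be replaced by $\min\{b,n\}$.

Combine this with \eqref{eq:sum}, \eqref{eq:split} and \eqref{eq:upl}. Since $4.22\sqrt2<6$,
\begin{equation}\label{eq:fisher}
I\le6\cdot4^{k-1}\rho^2n^{2-k}\sum_iu_i\min\{b_i,n\}^{k-1}.
\end{equation}

\textit{Step 5: from the score to estimation.} For fixed $(w,\boldsymbol\tau)$, the output $\hat\theta$ is fixed. The function $\phi(\theta)=\ip{\hat\theta}\theta^2-1/D$ is a spherical harmonic of degree two. It satisfies $\Delta\phi=-2D\phi$ and $\norm{\nabla\phi}\le2|\ip{\hat\theta}\theta|$.

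Integrate by parts on the sphere against $P(\boldsymbol\tau\mid\theta,w)$, sum over $\boldsymbol\tau$, and average over $w$. With $t=\E\ip{\hat\theta}\theta^2$, this gives
\[
2D\,(t-1/D)=\E\ip{\nabla\phi}S\le2\sqrt{tI}.
\]
Thus $t\le1/D+t/2+I/(2D^2)$, that is, $t\le2/D+I/D^2$. Now substitute \eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Let $n=\lfloor d/k\rfloor$ and $D=d-(k-1)n$. Put $\beta=(4\sqrt{k-1})^{-(k-1)}$. Choose $d_k$ so that $d\ge d_k$ implies $n\ge k$ and $D\ge8/\beta^2$. Then $n\le D\le2n$.

Let $\bar\omega=(0,\omega_1,\dots,\omega_{k-1})/\sqrt{k-1}$, which is a unit vector. The distribution $P_{\theta,w}$ gives a device one of the following two losses, each with probability $1/2$:
\[
f(x)=\norm x^2-\ip{\bar\omega}x,
\qquad\text{or}\qquad
f(x)=\norm x^2-\frac1{k!}\,\bar T(y,x_1,\dots,x_{k-1})\quad\text{with }T\sim p_{\theta,w}.
\]
Both lie in $\mathcal F_k$. Indeed, the tensor term has $k$-th derivative of norm at most $1$, and its Hessian on $\Ball$ has norm at most $k(k-1)/k!\le1$. By Lemma~\ref{l:signal}, with $\lambda=\kappa/(2\cdot k!)$,
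\[
F(x)=\norm x^2-\tfrac12\ip{\bar\omega}x-\lambda\ip\theta y\prod_{j=1}^{k-1}\ip{\omega_j}{x_j}.
\]

Consider the point $\bar\omega/4+(\lambda\beta\theta/2,0,\dots,0)$, which lies in $\Ball$. There the product equals $\beta$, and $F=-1/16-\lambda^2\beta^2/4$.

Let $\hat y$ be the first block of the output $\hat x$. Put $\hat\theta=\hat y/\norm{\hat y}$, or $\hat\theta=e_1$ if $\hat y=0$. The product has absolute value at most $1$ on $\Ball$, so
\[
F(\hat x)\ge-\tfrac1{16}+\norm{\hat y}^2-\lambda\norm{\hat y}\,|\ip{\hat\theta}\theta|
\ge-\tfrac1{16}-\tfrac{\lambda^2}4\ip{\hat\theta}\theta^2 .
\]
Therefore
\begin{equation}\label{eq:gap}
F(\hat x)-\min_\Ball F\ge\tfrac{\lambda^2}4\big(\beta^2-\ip{\hat\theta}\theta^2\big).
\end{equation}

Condition on the kinds of the devices, which are independent of $(\theta,w)$. A coordinator that knows $w$ can simulate the devices of the first kind. The others compute their losses from their tensors. So Lemma~\ref{l:product} applies to $\hat\theta$. Choose
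\[
\rho^2=\min\Big\{1,\ \frac{\beta^2D^2n^{k-2}}{24\cdot4^{k-1}W}\Big\}.
\]
Then $\E\ip{\hat\theta}\theta^2\le\beta^2/4+\beta^2/4$. By \eqref{eq:gap}, the error averaged over $(\theta,w)$ is at least $\lambda^2\beta^2/8$.

Lemma~\ref{l:signal} gives $\kappa^2\ge\rho^2/(2\cdot120^2k^2)$, and $D\ge n\ge d/(2k)$. So the average error is at least $c_k\min\{1,d^k/W\}$. The worst-case error is at least this average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
If the error is at most $\varepsilon<c_k$, Theorem~\ref{t:low} forces $W\ge c_kd^k/\varepsilon$. By Theorem~\ref{t:up}, $W\ge C_kd^k/\varepsilon$ is sufficient. With equal budgets $W=Nub^{k-1}$, which gives \eqref{eq:law}. If all budgets are at most $d/K$, then $W$ is at most $(d/K)^{k-1}\sum_iu_i$ and also at most $(d/K)^{k-1}\sum_ib_i$.
\end{proof}

\section{Proof for Devices with Few Samples}

\begin{proof}[Proof of Theorem~\ref{t:ridge}]
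\textit{Upper bound.} Let $x$ be the current iterate and $b=\min\{b_i,n\}$. The coordinator sends $\tilde x=Q_b(x)$. The device computes $v=\mB^\top(\mB\tilde x-z)$.

Let $e$ be a unit vector of which $x$ is a multiple. The law of $\tilde x$ is invariant under orthogonal maps that fix $e$. So $\tilde x=\alpha e+\alpha'\zeta$, where $\zeta$ is uniform on the unit sphere of $e^\perp$ and $0\le\alpha'\le\sqrt{\pi d/(2b)}$.

A coordinate of a uniform unit vector in $\R^\ell$ has fourth moment at most $3/\ell^2$. Since $|\alpha|\le(b\mu_d)^{-1}\sum_j|\ip{c_j}e|$, the $L^4$ norm of $\alpha$ is at most $3^{1/4}\sqrt{\pi/2}<2$. Applying Minkowski's inequality to the rows of $\mB$ gives
\[
\big(\E\norm{\mB\zeta}^4\big)^{1/2}\le\sqrt3\,\norm\mB_F^2/(d-1)\le\sqrt3\,n/(d-1).
\]
So the $L^4$ norm of $\norm v$ is at most $2+3\sqrt{n/b}+1\le\Lambda:=6\sqrt{n/b}$.

The device returns $Q_{u_i,\Lambda}(v)$, and the coordinator uses $g_i=x+Q_{u_i,\Lambda}(v)$. By Lemma~\ref{l:quant}, this is an unbiased gradient with second moment at most
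\[
2+18\Lambda^2d/u_i\le650\,(d/u_i)(n/b).
\]
Lemma~\ref{l:sgd} bounds the error by $1300\,d/V$.

\textit{Lower bound.} Use the construction of Section~\ref{sec:lower} with $k=2$ and $D=d-n\ge d/2\ge100$. View $\bar T$ as a $D\times n$ matrix. With probability $1/2$ each, a device has
\[
\mB x-z=x_1-\omega_1,\qquad\text{or}\qquad\mB x-z=\tfrac12(x_1-\bar T^\top y).
\]
Both choices define losses in $\mathcal R_n$. By Lemma~\ref{l:signal},
\[
F(x)=F_0(x_1)+\tfrac12\norm y^2+\tfrac1{16}\E\norm{\bar T^\top y}^2-\tfrac\kappa8\ip\theta y\ip{\omega_1}{x_1},
\]
where $F_0(x_1)=\frac{13}{16}\norm{x_1}^2-\frac12\ip{\omega_1}{x_1}+\frac14$. This function attains its minimum $F_0^\star$ at $x_1=\frac4{13}\omega_1$.

At that $x_1$ and $y=\alpha\theta$, we have $F\le F_0^\star+\frac9{16}\alpha^2-\frac\kappa{26}\alpha$. The choice $\alpha=4\kappa/117$ gives a point of $\Ball$ and shows that $\min_\Ball F\le F_0^\star-\kappa^2/1521$. With $\hat\theta$ defined as before,
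\[
F(\hat x)\ge F_0^\star+\tfrac12\norm{\hat y}^2-\tfrac\kappa8\norm{\hat y}\,|\ip{\hat\theta}\theta|
\ge F_0^\star-\tfrac{\kappa^2}{128}\ip{\hat\theta}\theta^2 .
\]

Choose $\rho^2=\min\{1,D^2/(1200\,nV)\}$. The devices of the first kind can again be simulated from $w$. So Lemma~\ref{l:product} gives
\[
\E\ip{\hat\theta}\theta^2\le\frac2D+\frac{24\rho^2nV}{D^2}\le\frac1{25}.
\]
The average error is therefore at least $\kappa^2(1/1521-1/3200)\ge\kappa^2/3000$. Finally, Lemma~\ref{l:signal} gives
\[
\kappa^2\ge\frac{\rho^2n}{240^2D}=\frac1{240^2}\min\Big\{\frac nD,\ \frac D{1200\,V}\Big\},
\]
and $d/2\le D\le d$. This proves the lower bound.
\end{proof}

\end{document}
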